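# Approximation algorithms for heat pumps serving two buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies peak shaving for a group of heat pumps in which every pump charges two buffers, one at a time, with a non-negative electricity consumption that depends on the buffer. With one buffer per pump, Fink approximated the optimal peak within the largest consumption $E$ of a pump. We show that the second buffer destroys this guarantee. For any two fixed distinct positive consumptions, the best absolute error achievable in polynomial time over $T$ time intervals has order $\sqrt T$, unless P = NP. For non-negative base loads, we nevertheless find a schedule whose peak is at most three times the optimum plus $5E$. If the ratio of the two consumptions is unrestricted, the factor three is optimal unless P = NP, whatever constant replaces 5. Finally, the absolute error returns to $O(E)$ if one buffer of each pump may leave its bounds by the heat of a single run.

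## 1 Introduction

A domestic heat pump usually has two tasks: it heats the house and it prepares tap water. Each task has its own buffer. A valve decides which buffer is being charged, and the electricity consumption of the pump depends on this decision. When many pumps share a network, their runs should be planned so that the total consumption has no high peak.

Fink [6] studied this planning problem for pumps with one buffer. He rounded a linear relaxation with an error of one pump's consumption, independently of the number of pumps and the length of the horizon. We ask what remains of this result when a pump has two buffers.

The new difficulty appears when a pump works without a break. Its demands may then prescribe a long sequence of valve positions, and the only freedom is to shift the whole sequence by one time interval. With one buffer, such a shift changes the consumption only at the two ends of the sequence. With two buffers, it changes the consumption wherever the valve turns.

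### 1.1 Problem statement and results

Let $\mathcal C=\{1,\dots,C\}$ be the pumps and $\mathcal T=\{1,\dots,T\}$ the time intervals. In each interval, a pump is in one of three *modes*: it is idle (mode 0), or it charges buffer 1 or buffer 2. A *run* of pump $c$ in mode $b\in\{1,2\}$ lasts one interval, consumes $E^b_c\ge0$ units of electricity and produces $H^b_c>0$ units of heat. We put $E^0_c=0$.

The initial states of charge $s^b_{c,1}$, demands $D^b_{c,t}$ and bounds $L^b_{c,t},U^b_{c,t}$ are given. A feasible schedule satisfies

$$x^b_{c,t}\in\{0,1\},\qquad x^0_{c,t}+x^1_{c,t}+x^2_{c,t}=1, \tag{1}$$

$$s^b_{c,t+1}=s^b_{c,t}+H^b_cx^b_{c,t}-D^b_{c,t},\qquad L^b_{c,t+1}\le s^b_{c,t+1}\le U^b_{c,t+1}\qquad(b=1,2). \tag{2}$$

Our algorithms also permit *lock-outs*, which are constraints $x^0_{c,t}=1$ for given pairs $(c,t)$. Among our lower bounds, only Theorem 1.1(c) uses them.

The *load* of a schedule is $\breve x_t=\sum_{c,b}E^b_cx^b_{c,t}$, and $F_t$ is a given base load. As in [6], we minimize one of three objectives:

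- the *peak* $\max_t(F_t+\breve x_t)$;
- the *absolute peak* $\max_t|F_t+\breve x_t|$;
- the *fluctuation* $\max_t(F_t+\breve x_t)-\min_t(F_t+\breve x_t)$.

We consider feasible instances. The optimum is denoted by $m^O$ and the value found by an algorithm by $m^A$. Let

$$E=\max_{c,b}E^b_c,\qquad \Delta=\max_c|E^1_c-E^2_c|.$$

Let $\sigma\in[0,1]$ be the largest number such that $\min(E^1_c,E^2_c)\ge\sigma\max(E^1_c,E^2_c)$ for all $c$, and put

$$\lambda=\frac{3-\sigma}{1+\sigma}\in[1,3].$$

**Theorem 1.1.** *Consider the peak objective with $F_t\ge0$, and let $\delta>0$ and $K$ be constants.*

*(a) A polynomial-time algorithm achieves $m^A\le\lambda m^O+5E\le 3m^O+5E$.*

*(b) Unless P = NP, no polynomial-time algorithm achieves $m^A\le(3-\delta)m^O+KE$. This holds even if $F=0$ and all pumps have the same pair of positive consumptions, whose ratio depends on the instance.*

*(c) Fix a rational $\sigma\in[0,1)$ and allow lock-outs. Unless P = NP, no polynomial-time algorithm achieves $m^A\le(\lambda-\delta)m^O+KE$, even if $F=0$ and all pumps have consumptions $\sigma$ and $1$.*

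**Theorem 1.2.** *Consider any of the three objectives.*

*(a) A polynomial-time algorithm achieves $m^A\le m^O+O(E+\Delta\sqrt T)$.*

*(b) There is an absolute constant $\gamma>0$ with the following property. Fix rationals $0<E^1<E^2$ as the consumptions of all pumps. Unless P = NP, no polynomial-time algorithm achieves*
$$m^A\le m^O+\gamma\min(E^1,\Delta)\sqrt T$$
*on all instances with $F_t\ge0$. This holds for every fixed buffer capacity of at least one run, even if the algorithm may ignore the upper bounds of all buffers.*

**Theorem 1.3.** *A polynomial-time algorithm finds a schedule which respects the bounds of every buffer 1 and leaves the bounds of buffer 2 of pump $c$ by at most $H^2_c$. It achieves $m^A\le m^O+12E$ for the peak and the absolute peak, and $m^A\le m^O+24E$ for the fluctuation. For the peak, it can instead respect all upper bounds and violate only the lower bound of buffer 2, by at most $2H^2_c$.*

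### 1.2 Approximation error

Theorem 1.2 determines the order of the absolute error for every fixed pair of distinct positive consumptions. When $\Delta\le E^1$ and $\Delta\sqrt T\ge E$, it also gives the correct dependence on $\Delta$.

Since this error grows with $T$, we ask for the best coefficient of $m^O$ when the additive term has to be $O(E)$. The coefficient is 1 for one buffer [6] and, by Theorem 1.1, exactly 3 for two buffers.

Theorem 1.1(a) also gives an ordinary approximation ratio. A mode in which a pump never needs to run can be forbidden and its consumption set to zero. Afterwards $E\le m^O$, so the ratio is at most 8.

### 1.3 Motivation

The work [6] was motivated by a district in Meppel whose heat pumps supply both space heating and tap water. The case studies [7, 11] treat both demands, using integer programming and heuristics.

Our results say what is needed for a guarantee like that of [6]. Additional empty capacity does not help, by Theorem 1.2(b). An initially charged reserve of two runs in one of the two buffers does, by Theorem 1.3.

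### 1.4 Overview

Section 2 discusses related work and Section 3 removes the states of charge from the model. Section 4 reduces our algorithms to a rounding theorem. Section 5 develops a common tool, and Sections 6–8 prove the three parts of the rounding theorem. Section 9 proves the lower bounds and Section 10 concludes. The main symbols are listed in the Appendix.

## 2 Related works and applications

The closest work is [6], from which we take the prefix-sum formulation and the graph of non-integer values. We know of no earlier worst-case analysis of the two-buffer model. Independent randomized rounding of the pumps [17] gives the ratio $O(\log T/\log\log T)$, and also a peak of $(1+\varepsilon)m^O+O_\varepsilon(E\log T)$. Theorem 1.1 removes the dependence on $T$.

Recent rounding theorems cover neighbouring settings. Liu and Reis [14] bound weighted prefix errors of assignments. Bérczi, Liu, Reis and Tarnawski [3] extend the rounding of Király, Lau and Singh [10], which has one exact matroid constraint, to weights. The schedules of a two-buffer pump are instead bipartite matchings that must cover all required runs. Balasubramanian, Kalyanasundaram and Velauthapillai [2] round matchings with a logarithmic loss in each colour class, but they may leave vertices uncovered, which here would mean unmet demand.

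We use several known techniques. Lemma 5.1 is an iterative relaxation in the manner of [1, 9, 12]. Section 8 combines rounding by binary digits [15] with partial colouring [13, 16]. Threshold rounding of two-way choices appears, for example, in graph balancing [5]. Our reductions start from the hardness results of [4, 8].

The model also describes any device which switches between two stores, such as a compressor shared by a fridge and a freezer, or a machine making two products.

## 3 Reformulation of the problem

Write $\hat x^b_{c,t}=\sum_{i\le t}x^b_{c,i}$. After summing the recurrence in (2) and dividing by $H^b_c$, condition (2) becomes

$$A^b_{c,t}\le\hat x^b_{c,t}\le B^b_{c,t}\qquad(b=1,2). \tag{3}$$

The bounds can be rounded inwards, so we take them to be integers.

A *fractional schedule* satisfies (1) with $[0,1]$ in place of $\{0,1\}$. We say that $z$ is *close to* $y$ if every variable $z^b_{c,t}$, and every prefix sum $\hat z^1_{c,t}$ and $\hat z^2_{c,t}$, lies between the floor and the ceiling of the corresponding value of $y$. This relation is transitive, and it preserves (3) and all lock-outs.

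## 4 Ideas of our algorithms

All our algorithms compute an optimal fractional schedule $y$ subject to (3) and the lock-outs, and then round it.

**Theorem 4.1.** *Given a fractional schedule $y$, a binary schedule $x$ with any one of the following properties can be found in polynomial time.*

*(i) The schedule $x$ is close to $y$, and $\breve x_t\le\lambda\breve y_t+5E$ for all $t$.*

*(ii) For all $t$ we have $|\breve x_t-\breve y_t|\le12E$. The conditions of closeness hold, except that those on $\hat x^2$ are weakened to $\lfloor\hat y^2_{c,t}\rfloor-1\le\hat x^2_{c,t}\le\lceil\hat y^2_{c,t}\rceil+1$.*

*(iii) The schedule $x$ is close to $y$, and $|\breve x_t-\breve y_t|=O(E+\Delta\sqrt T)$ for all $t$.*

*Proof of Theorems 1.1(a), 1.2(a) and 1.3.* The value of $y$ is at most $m^O$. If $F_t\ge0$, then (i) gives $F_t+\breve x_t\le\lambda(F_t+\breve y_t)+5E$.

Changing every load by at most $X$ changes the peak and the absolute peak by at most $X$, and the fluctuation by at most $2X$. So (iii) gives Theorem 1.2(a), and (ii) gives the first claim of Theorem 1.3.

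For the last claim, delete the first run in mode 2 of every pump. No load increases, and $\hat x^2_{c,t}$ becomes $\max(\hat x^2_{c,t}-1,0)$. This lies between $\lfloor\hat y^2_{c,t}\rfloor-2$ and $\lceil\hat y^2_{c,t}\rceil$. ∎

In proving Theorem 4.1, we assume that all totals $\hat y^b_{c,T}$ are integers. To arrange this, append one interval for each buffer in which its total is raised to the ceiling, and delete both intervals at the end. We omit the index $c$ when discussing one pump.

The idea behind (i) is as follows. We first simplify $y$ at an additive cost, until it consists of pieces of six types. Non-integer values can then travel far only along chains passing from one buffer to the other. We delete the chains which are used with a small probability, and we can afford to charge the others at the higher consumption. What remains can again be rounded at an additive cost.

## 5 Structure of non-integer values in relaxed solutions

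A *slot* is a pair $(c,t)$. It is *fractional* if its variables are not all integers.

For each pump and mode $b$, we choose a laminar family $\mathcal L^b$ of subsets of $\mathcal T$ which contains $\mathcal T$. Unless stated otherwise, $\mathcal L^0=\{\mathcal T\}$, and $\mathcal L^1$ and $\mathcal L^2$ consist of all prefixes. The *sum* of $W\in\mathcal L^b$ in a schedule $z$ is $\sum_{t\in W}z^b_t$.

Some sets are *fixed*, meaning that their sums will never change again. Every set with an integer sum is fixed, including $\mathcal T$. A *fixing rule* may fix further sets.

The bipartite graph $G(z)$ has the slots on one side and the fixed sets of all pumps and modes on the other. Each non-integer variable $z^b_{c,t}$ is an edge joining the slot $(c,t)$ to the smallest fixed member of $\mathcal L^b$ containing $t$. Every pump has exactly one *idle vertex*, which belongs to mode 0.

We identify a cycle with either of the two vectors $g$ having alternating entries $\pm1$ on its edges. Moving along $g$ preserves the sum in every slot and every fixed sum. The resulting change of load is $\breve g\in\mathbb R^T$, with positive and negative parts $\breve g^+$ and $\breve g^-$. In the next lemma, the consumptions may depend on the slot.

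**Lemma 5.1.** *Start from a fractional schedule $z$. Consider processes which change only non-integer variables, preserve fixed sums, and apply a given polynomial-time fixing rule after each change. Suppose that every cycle which can occur satisfies*

*(a) $\|\breve g^+\|_1\le X$ for both signs of $g$, or*

*(b) $\|\breve g\|_1\le X$.*

*Then such a process reaches, in polynomial time, a schedule $z'$ for which $G(z')$ is a forest. Every variable and every sum stays between its initial floor and ceiling. For all $t$, we have $\breve z'_t\le\breve z_t+X$ in case (a) and $|\breve z'_t-\breve z_t|\le X$ in case (b). If only integer sums are fixed, then $z'$ is binary.*

*Proof.* We maintain a set $\mathcal T'$ of intervals whose loads are kept unchanged, initially $\mathcal T$. Let $z$ denote the current schedule. Choose a spanning forest of $G(z)$. Let $e_1,\dots,e_h$ be the remaining edges and $g_1,\dots,g_h$ their fundamental cycles, with $g_i(e_i)=1$. We stop if $h=0$.

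If $h>|\mathcal T'|$, some non-zero combination of these cycles changes no load in $\mathcal T'$. Move along it until a new variable or sum becomes an integer, and apply the rule.

Suppose that $1\le h\le|\mathcal T'|$. The difference between any later schedule and $z$ is supported on the edges of $G(z)$ and sums to zero at every vertex. Hence it equals $\sum_i\xi_ig_i$, where $-z(e_i)\le\xi_i\le1-z(e_i)$. So the load in interval $t$ can increase by at most

$$r_t=\sum_i\Big((1-z(e_i))\,\breve g^+_{i,t}+z(e_i)\,\breve g^-_{i,t}\Big).$$

In case (a), $\sum_tr_t\le hX$, so some $t\in\mathcal T'$ has $r_t\le X$. Remove it from $\mathcal T'$. In case (b), do the same with $r_t=\sum_i|\breve g_{i,t}|$, which bounds the change in both directions.

Every step makes a new quantity integral or shrinks $\mathcal T'$. The directions solve linear systems with coefficients from the input, so the running time is polynomial.

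Finally, if all fixed sums are integers, then the variables at each vertex add up to an integer. No vertex then has degree one, so the forest has no edges. ∎

## 6 Rounding with the factor $\lambda$

This section proves Theorem 4.1(i). Write $\{u\}$ for the fractional part of $u$.

### 6.1 Reduction to six types of blocks

Call $t\in\{0,\dots,T\}$ a *cut* of a pump if at least one of $\hat z^1_t,\hat z^2_t$ is an integer. Our rule fixes *both* prefixes at every cut. A *block* is the set $(s,s']$ of intervals between two consecutive cuts.

Different blocks are connected only through the idle vertex, so every cycle stays in one block. It meets at most one vertex of each mode. Its load changes are therefore the cyclic differences of two or three numbers from $[0,E]$, which gives $\|\breve g^+\|_1\le E$. By Lemma 5.1(a), we obtain $z$ close to $y$ such that $G(z)$ is a forest and

$$\breve z_t\le\breve y_t+E. \tag{4}$$

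Consider a block $(s,s']$ of $z$. We name the modes 1 and 2 as $a$ and $b$ in the following way.

- The block is *closed* if some mode $b$ has integer prefix sums at both $s$ and $s'$. Then put $f=\{\hat z^a_s\}$ and $f'=\{\hat z^a_{s'}\}$.
- Otherwise it is a *transfer* block. One mode $a$ is non-integer only at $s$, and the other mode $b$ only at $s'$. Then put $f=\{\hat z^a_s\}$ and $f'=\{\hat z^b_{s'}\}$.

In both cases, put $d=\{f'-f\}$.

**Lemma 6.1.** *If a block has fractional slots, their values $(z^0,z^a,z^b)$ are given by one row of the table below. If there are two, they are the first and the last slot of the block.*

| Type | Block | Fractional slots |
|---|---|---|
| 1 | closed, length 1 | $(1-d,\ d,\ 0)$ |
| 2 | closed | $(0,\ d,\ 1-d)$ and $(1-d,\ 0,\ d)$, in either order |
| 3 | transfer, length 1 | $(f-f',\ 1-f,\ f')$ |
| 4 | transfer | $(1-f',\ 0,\ f')$, then $(f,\ 1-f,\ 0)$ |
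| 5 | transfer | $(0,\ 1-f',\ f')$, then $(1-d,\ d,\ 0)$ |
| 6 | transfer | $(1-d,\ 0,\ d)$, then $(0,\ 1-f,\ f)$ |

*Proof.* Blocks of length one give types 1 and 3 directly.

In a longer block, both prefix sums are non-integer at all interior times. Hence the first slot has a non-integer variable in mode $b$. The last slot has one in mode $b$ if the block is closed, and in mode $a$ otherwise.

Each fractional slot has degree at least two, and the block meets only three mode vertices. Since $G(z)$ is a forest, there are no further fractional slots. Moreover, both have degree two, and their pairs of modes differ.

For a closed block, the pairs are therefore $\{a,b\}$ and $\{0,b\}$. For a transfer block, the first pair is $\{0,b\}$ or $\{a,b\}$ and the last is $\{0,a\}$ or $\{a,b\}$. These possibilities are types 2, 4, 5 and 6. The values follow from the prefix sums at $s$ and $s'$ modulo 1. ∎

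### 6.2 Stretching

Put $p=(1-\sigma)/(3-\sigma)$, so that $\lambda=1/(1-2p)$, and define

$$\phi(u)=\lfloor u\rfloor+\min\{1,\max\{0,\lambda(\{u\}-p)\}\}.$$

This function is non-decreasing and $\lambda$-Lipschitz, and it fixes the integers. It satisfies $\phi(u+1)=\phi(u)+1$ and $\phi(1-u)=1-\phi(u)$.

Construct $z'$ from $z$ by replacing $f$, $f'$ and $d$ in the table by $\phi(f)$, $\phi(f')$ and $\phi(f+d)-\phi(f)$.

**Lemma 6.2.** *The vector $z'$ is a fractional schedule close to $z$, and $z'\le\lambda z$.*

*Proof.* Every entry of the table is a difference $v-u$ with $u\le v$, and it is replaced by $\phi(v)-\phi(u)$. For example, $1-d=(f+1)-(f+d)$. Thus $0\le z'\le\lambda z$, and every slot still sums to one.

Put $\epsilon=\phi(f)-f$ and $\epsilon'=\phi(f')-f'$. Then $d$ changes by $\epsilon'-\epsilon$. The table shows that the sums of modes $a$ and $b$ over a closed block change by $\epsilon'-\epsilon$ and $0$. Over a transfer block they change by $-\epsilon$ and $\epsilon'$. By induction over the blocks, every prefix sum $u$ at a cut is replaced by $\phi(u)$, which lies between $\lfloor u\rfloor$ and $\lceil u\rceil$.

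Now consider an interior time of a block. If a mode has an integer prefix sum at one end, then its interior prefix sum is an unchanged integer plus the first variable, or minus the last variable. So it stays in its unit interval. The only other case is mode $a$ in type 2. Its interior prefix sum differs by an unchanged integer from its value at $s$ or $s'$, so it stays in its unit interval too. ∎

Call a slot a *link* if it lies in a transfer block of $z$ and both $z'^1_t$ and $z'^2_t$ are positive. We define *charged* consumptions as follows. In a link, both running modes are charged $\max(E^1_c,E^2_c)$. All other consumptions are unchanged.

**Lemma 6.3.** *In every slot, the charged load of $z'$ is at most $\lambda$ times the true load of $z$.*

*Proof.* Outside links, this follows from $z'\le\lambda z$.

In a link, let $u$ and $v$ be the values of $z$ in the cheaper and the more expensive running mode. The slot belongs to type 3, 5 or 6, and these values are replaced by $\phi(u)$ and $\phi(v)$. Both new values are positive, so $u,v>p$. Hence $u\le1-p$, and

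$$(1-\sigma)u\le(1-\sigma)(1-p)=2p.$$

It follows that

$$\phi(u)+\phi(v)\le\lambda(u+v-2p)\le\lambda(\sigma u+v).$$

Multiplying by $\max(E^1_c,E^2_c)$ proves the lemma. ∎

### 6.3 Final rounding

We now start a new process from $z'$. It uses the charged consumptions and fixes only integer sums. The words block and link still refer to the definitions above.

**Lemma 6.4.** *Every cycle occurring in this process satisfies $\|\breve g^+\|_1\le2E$.*

*Proof.* At most two slots of the cycle are its neighbours of the idle vertex. If they exist, the idle variable decreases in one and increases in the other. Call them *up* and *down*. The load rises by at most $E$ in the up slot and does not rise in the down slot.

Every other slot of the cycle exchanges modes 1 and 2. In a link, this does not change the charged load.

If such a slot is not a link, it is the slot $(0,d,1-d)$ of a block of type 2. Mode $b$ has integer prefix sums at both ends of this block. The cycle must therefore continue through the other fractional slot of the block and then enter the idle vertex. So this other slot, its *partner*, is the up or the down slot.

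If the partner is up, the two load changes are $E^b_c$ and $E^a_c-E^b_c$. Their positive parts add up to at most $E$. If the partner is down, the positive parts add up to at most $\Delta$. Different slots have different partners, so $\|\breve g^+\|_1\le E+\Delta\le2E$. ∎

*Proof of Theorem 4.1(i).* Lemmas 5.1(a) and 6.4 give a binary $x$ close to $z'$, and hence close to $y$. Its true load is at most its charged load. By Lemma 6.3 and (4),

$$\breve x_t\le\lambda\breve z_t+2E\le\lambda\breve y_t+(\lambda+2)E\le\lambda\breve y_t+5E. \qquad ∎$$

## 7 Rounding with one soft buffer

In this section, cuts are only the times at which $\hat z^1_t$ is an integer. The rule again fixes both prefixes at every cut, and blocks again lie between consecutive cuts.

**Lemma 7.1.** *We can find $z$ close to $y$ such that $|\breve z_t-\breve y_t|\le4E$ for all $t$ and every block has at most four fractional slots.*

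*Proof.* A cycle stays in one block, which has only one vertex of mode 1. Every slot of the cycle is adjacent on the cycle to this vertex or to the idle vertex. So the cycle has at most four slots, and Lemma 5.1(b) applies with $X=4E$.

Suppose that a block of the resulting forest has $k$ fractional slots and meets $j$ non-isolated vertices of mode 2. Counting edges gives $2k\le k+j+1$.

Inside the block, a prefix of mode 2 is fixed only if its sum is an integer. Hence all of the $j$ vertices, except possibly the first and the last, have degree at least two. Every slot is adjacent to at most one of them, so $k\ge2j-2$. The two inequalities give $j\le3$ and $k\le4$. ∎

*Proof of Theorem 4.1(ii).* Take $z$ from Lemma 7.1 and keep its blocks for the rest of the proof. Replace $\mathcal L^2$ by the laminar family consisting of

- the sets $(s,t]$ with $s<t\le s'$, for every block $(s,s']$, and
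- the sets $(0,s]$, for every cut $s>0$.

Start a new process which fixes only integer sums.

A vertex having edges to several blocks is either the idle vertex or a set $(0,s]$ of mode 2. Each block is adjacent to at most one set of the latter kind, namely the smallest fixed one containing it. A cycle which meets several blocks therefore splits into paths within single blocks, each having the idle vertex as one end. There can be only two such paths. Thus every cycle has at most eight slots.

Lemma 5.1(b) gives a binary $x$ with $|\breve x_t-\breve z_t|\le8E$. For $t\in(s,s']$, the sums of mode 2 over $(0,s]$ and $(s,t]$ each change by less than one. Hence $|\hat x^2_t-\hat z^2_t|<2$. Since $\hat x^2_t$ is an integer and $z$ is close to $y$, the claimed bounds follow. ∎

## 8 Rounding with a small absolute error

We use the partial colouring theorem of Levy, Ramadas and Rothvoss [13, Theorem 1], which is a deterministic version of [16]. As in [13], the running time of this step counts operations on real numbers.

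Let $v_i\in\mathbb R^n$ be unit vectors, let $\xi^0\in[-1,1]^n$, and let $\theta_i\ge0$ satisfy $\sum_i e^{-\theta_i^2/16}\le n/32$. The theorem finds, in polynomial time, a point $\xi\in[-1,1]^n$ with at least $n/2$ coordinates equal to $\pm1$ and with $\langle v_i,\xi-\xi^0\rangle\le O(\theta_i)$ for all $i$.

**Lemma 8.1.** *Let $\alpha_i,\beta_i\in\mathbb R^T$. Suppose that each $\alpha_i$ has at most two non-zero entries, $\|\alpha_i\|_\infty\le E$ and $\|\beta_i\|_\infty\le\Delta$. Then we can find signs $\xi_i$ with $\|\sum_i\xi_i(\alpha_i+\beta_i)\|_\infty=O(E+\Delta\sqrt T)$ in polynomial time.*

*Proof.* Start with $\xi=0$. While $n>256$ coordinates are not yet signs, apply the theorem to these coordinates. The constraints are normalized non-zero rows of the matrices $(\alpha_i)$ and $(\beta_i)$, each taken with both signs.

Of the first matrix, take the rows having more than 256 non-zero entries in these coordinates, with $\theta=0$. There are at most $n/128$ such rows. Of the second matrix, take all rows, with

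$$\theta=4\sqrt{\max\{0,\ln(128T/n)\}}.$$

Each group contributes at most $n/64$ to the sum in the hypothesis. When $n\le256$, round the remaining coordinates arbitrarily.

A row of the first matrix stays zero until it has at most 256 remaining entries, so its final value is $O(E)$. A row of the second matrix changes by $O(\theta\Delta\sqrt n)$ in one round. Since $n$ at least halves in each round, these changes add up to $O(\Delta\sqrt T)$. The last step adds $O(\Delta)$. ∎

*Proof of Theorem 4.1(iii).* Choose the least $J$ with $2^J\ge2C$. The slots form one laminar family of sets of variables, and the prefixes form another. Their joint matrix is therefore totally unimodular. So we can round all variables and prefix sums of $y$ simultaneously to adjacent multiples of $2^{-J}$. The resulting schedule $z$ is close to $y$, and its loads differ by at most $E$.

For $j=J,\dots,1$, suppose that $2^jz$ is integral. Build the graph of Section 5 for the half-integral vector $2^{j-1}z$, fixing only integer sums. All degrees are even, and every vertex of mode 1 or 2 has degree zero or two. Decompose the edges into cycles $g_i$.

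For any signs $\xi_i$, adding $2^{-j}\sum_i\xi_ig_i$ to $z$ rounds all variables and prefix sums to adjacent multiples of $2^{-j+1}$. In particular, closeness is preserved.

Write $\breve g_i=\alpha_i+\beta_i$, where $\alpha_i$ comes from the at most two slots next to the idle vertex on the cycle. All other slots exchange modes 1 and 2, so Lemma 8.1 applies. With its signs, this step changes the loads by $2^{-j}O(E+\Delta\sqrt T)$. Summing over $j$ completes the proof. ∎

## 9 Hardness of approximation

### 9.1 The coefficient of the optimum

We use the following theorem of Guruswami and Lee [8]. Fix integers $Q,k\ge2$ and $\varepsilon>0$. Given a $Qk$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish these cases:

- **Yes.** There is a $k$-colouring in which every hyperedge contains at least $Q-1$ vertices of each colour.
- **No.** Every set of at least $\varepsilon n$ vertices contains a hyperedge.

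*Proof of Theorem 1.1(b) and (c).* For (c), take $p$ and $\lambda$ corresponding to the given $\sigma$, and the consumptions $E^1=\sigma$, $E^2=1$. For (b), take $p=1/3$, $\lambda=3$, $E^1=1/n$ and $E^2=1$.

Choose $k\ge3$ such that $pk$ is an integer. Let $Q$ be a large constant, $r=Qk$ and $\varepsilon=1/(2r)$. By taking $r$ disjoint copies of the hypergraph, we may assume that $r$ divides $n$.

*Construction.* There is one pump for each vertex. The horizon consists of a left half, then $n/r$ *central* intervals, and then the mirror image of the left half. The left half contains, in this order:

1. one *start* interval for each vertex;
2. for each hyperedge, one *test* interval followed by one *spare* interval for each of its vertices;
3. one *side* interval for each vertex.

A pump *owns* its start, spare and side intervals, the tests of the hyperedges containing it, and the mirror images of all these. On the intervals that it owns in one half, it has two patterns of modes.

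| Pattern | start | test | spare | side |
|---|---|---|---|---|
| tight | 1 | 2 | 1 | 2 |
| loose | 0 | 1 | 2 | 1 |

In all other non-central intervals, the pump is locked out in case (c). In case (b), both patterns use mode 1 there.

Over the left half, the difference between the prefix sums of the tight and the loose pattern starts at $(0,0)$. It then alternates between $(1,0)$ and $(0,1)$, and it ends at $(0,1)$.

We define three kinds of schedules for a pump.

- The *early* schedule is tight on the left, idle in the centre and loose on the right.
- The *late* schedule is loose on the left, idle in the centre and tight on the right.
- A *middle* schedule is loose in both halves and has one run in mode 2 in the centre.

Let $A$ and $B$ be the prefix sums of the late and the early schedule. Then $0\le B^b_t-A^b_t\le1$, and $A^b_T=B^b_T$. All three kinds satisfy (3). These bounds are realized by buffers with $H=2$, $L=0$, $U=2$, initial charge 1 and cumulative demand $A^b_t+B^b_t$.

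*Yes case.* Give middle schedules to the $(1-2p)k$ smallest colour classes. Give early schedules to $pk$ of the other classes and late schedules to the rest.

There are at most $(1-2p)n$ central runs. We distribute them so that every central interval has at most $(1-2p)r=r/\lambda$ of them.

In a test interval, at most $r-(k-pk)(Q-1)\le pr+k$ of its owners are tight. In case (c), its load is therefore at most

$$\sigma r+(1-\sigma)(pr+k)\le r/\lambda+k.$$

In case (b), all runs in mode 1 together add at most 1 to any interval. Every start, spare or side interval has only one owner. Hence $m^O\le r/\lambda+k+1$ in both cases.

*No case.* Consider any feasible schedule. No pump can use mode 1 in the centre, because $A^1$ and $B^1$ are equal and constant from the end of the left half through the centre.

Suppose that a pump does not run in the centre. Let $N$ be the number of intervals of one half in which it is not locked out. It makes exactly $2N-1$ runs, so it runs in all $N$ such intervals of one half.

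If this is the left half, then $\hat x^1_t+\hat x^2_t=B^1_t+B^2_t$ throughout that half. Both upper bounds are thus attained, and the pump follows the tight pattern. If it is the right half, both lower bounds are attained in the same way, and the pump is tight there.

If $\varepsilon n$ pumps are tight in the same half, they contain a hyperedge, and its test interval has load at least $r$. Otherwise, more than $(1-2\varepsilon)n=(r-1)n/r$ pumps run in mode 2 in the centre. Some central interval then has at least $r$ such runs. So $m^O\ge r$.

For large $Q$, we have $(\lambda-\delta)(r/\lambda+k+1)+K<r$. An algorithm with the stated guarantee would therefore distinguish the two cases. ∎

### 9.2 The absolute error

Charikar, Newman and Nikolov [4] proved the following for some constant $\gamma_0>0$. Given $O(n)$ subsets of an $n$-element set, it is NP-hard to distinguish these cases:

- **Yes.** Some set $X$ contains exactly half of each given subset.
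- **No.** For every $X$, some given subset $S$ has $\big||X\cap S|-|S|/2\big|\ge\gamma_0\sqrt n$.

*Proof of Theorem 1.2(b).* Add $n$ elements which belong to no subset, obtaining a ground set $V$ of size $2n$. In the Yes case, we can now also require $|X|=n$. Let $S_1,\dots,S_M$ be the given subsets together with their complements in $V$. By repeating sets, we may assume that $n\le M=O(n)$.

*Construction.* Let $T=2M+2$, with one pump for each $v\in V$. All buffers start empty, and $H=1$ and $L=0$. In every interval $t\ge2$, one unit is demanded from buffer $w_{v,t}$ of pump $v$. Here $w_{v,2i+1}=2$ if $v\in S_i$, and $w_{v,t}=1$ in all other cases. Put

$$\ell_1=\ell_T=nE^1,\qquad \ell_{2i}=\ell_{2i+1}=2nE^1+\Delta|S_i|/2\quad(1\le i\le M).$$

Let $m^*=\max_t\ell_t$ and $F_t=m^*-\ell_t$.

*Yes case.* The pumps in $X$ produce each unit in the interval in which it is demanded. The other pumps produce each unit one interval earlier. No buffer ever holds more than one unit, and $\breve x_t=\ell_t$ for all $t$. So the peak and the absolute peak are $m^*$, and the fluctuation is zero.

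*No case.* Consider any schedule which respects the lower bounds and has peak at most $m^*+K$, where $K\ge0$. Then $\breve x_t\le\ell_t+K$ for all $t$. By time $t$, every pump must have made $t-1$ runs, so it is idle at most once.

Let $X$ be the set of pumps idle in interval 1. They have no freedom: they run in mode $w_{v,t}$ in every interval $t\ge2$. The load in interval 1 gives $|X|\ge n-K/E^1$.

Every pump which is idle before interval $T$ runs in interval $T$, so there are at most $n+K/E^1$ such pumps. Hence at most $2K/E^1$ pumps are idle in any of the intervals $2,\dots,T-1$. The load in interval $2i+1$ now gives

$$2nE^1-2K+\Delta|X\cap S_i|\le\ell_{2i+1}+K,$$

that is, $|X\cap S_i|\le|S_i|/2+3K/\Delta$.

Apply this to a given subset $S$ and to its complement, and use the lower bound on $|X|$. With $\mu=\min(E^1,\Delta)$, we get $\big||X\cap S|-|S|/2\big|\le4K/\mu$ for every $S$. Therefore $K\ge\gamma_0\mu\sqrt n/4$. This settles the peak and the absolute peak.

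Each pump makes at most one run beyond its demand. The average total consumption is thus at most $m^*+2nE/T\le m^*+E$, and the fluctuation is at least $\gamma_0\mu\sqrt n/4-E$.

For large $n$, all three gaps exceed $\gamma_0\mu\sqrt n/8$. Since $T=O(n)$, the theorem follows. ∎

## 10 Conclusion

A second buffer with a different consumption raises the best polynomial-time absolute error from at most $E$ to order $\sqrt T$, unless P = NP. If the additive term must remain $O(E)$, the price for the peak is a factor of exactly 3 when the consumptions are unrestricted. With lock-outs and a prescribed rational $\sigma$, it is exactly $(3-\sigma)/(1+\sigma)$. A tolerance of one run in one buffer removes both losses. We have not tried to optimize the constants 5 and 12.

Two questions remain open. First, for fixed $\sigma\in(0,1)$ and without lock-outs, we do not know whether $\lambda$ is the best coefficient. Our reduction would keep many pumps running at once, and their consumption would hide the gap. Second, the classification in Lemma 6.1 is specific to two buffers. We do not know whether a constant coefficient is possible for three.

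## Appendix

| Symbol | Meaning |
|---|---|
| $x^b_{c,t}$ | indicator that pump $c$ is in mode $b$ in interval $t$ |
| $\hat x^b_{c,t}$ | number of runs in mode $b$ up to interval $t$ |
| $\breve x_t$ | load of all pumps, without the base load $F_t$ |
| $A^b_{c,t},B^b_{c,t}$ | integer bounds on $\hat x^b_{c,t}$ |
| $E,\Delta$ | largest consumption; largest difference between the two consumptions of a pump |
| $\sigma$ | smallest ratio of the lower to the higher consumption of a pump |
| $\lambda,p$ | $(3-\sigma)/(1+\sigma)$ and $(1-\sigma)/(3-\sigma)$ |
| $\phi$ | stretching function of Section 6.2 |
| $G(z)$ | graph of the non-integer variables of $z$ |
| $m^O,m^A$ | optimal value; value found by an algorithm |
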